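# Distributed Unknown Input Observers with the Fewest Sign Terms: Rank Defect, Network Depth and Vehicle Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed unknown input observers can avoid the local input-to-output rank condition by adding sign terms to linear consensus dynamics. This paper asks how many such terms are needed. We consider linear plants with bounded inputs and a full column rank input matrix, connected undirected graphs, and observers of any order built from linear dynamics and scalar sign functions. Node $i$ needs at least $\delta_i$ sign terms, where $\delta_i$ is the amount by which it violates the rank condition. If auxiliary signals may be exchanged, all these bounds are attained together for every jointly strongly detectable plant whose relative degree $r$ does not exceed a path-length parameter of the graph. This covers $r\le3$ on any such graph with at least $r$ nodes, and any $r$ on rings with at least $r$ nodes. The network is essential: an isolated node with defect $\delta\ge1$ needs at least $\delta+1$ terms, and exactly that many when $r=2$. For a published four-vehicle platoon design, the number of sign terms falls from 36 to the optimal 12.

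## I. Introduction

Distributed observers let a sensor network reconstruct a state that no node can observe alone [6]. When each node also knows only some of the inputs, a distributed unknown input observer (DUIO) is required. Consider the plant

$$
\dot x=Ax+Bu=Ax+B_iu_i+\bar B_i\bar u_i,\qquad y_i=C_ix,\qquad i=1,\dots,N, \tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Node $i$ knows $y_i$ and a subvector $u_i=S_iu$. The remaining components form $\bar u_i$. Linear designs such as [4] require

$$
\operatorname{rank}C_i\bar B_i=\operatorname{rank}\bar B_i \tag{2}
$$

at every node.

Zhao, Yang, Parisini and Chen [1] removed (2) for bounded inputs. They use the smallest subspace $\mathscr W_{g,i}^*\supseteq\operatorname{Im}\bar B_i$ that is invariant under some $A+L_iC_i$ with a Hurwitz quotient map. Assuming

$$
\textstyle\bigcap_i\mathscr W_{g,i}^*=0, \tag{3}
$$

they add $\dim\mathscr W_{g,i}^*$ scalar sign terms at node $i$. The follow-up [2] proves a necessary and sufficient condition within its own observer structure, and [3] treats nodes satisfying (2) separately. The design in [5] uses an adaptive unit-vector term on a locally undetectable subspace. Higher-order sliding mode observers, both centralized [9], [10] and leader-following [11], handle higher relative degrees through fractional powers, as in Levant's differentiator [8].

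Condition (2) has thus been traded for switching, and each switching channel is a source of chattering. We have found no result on how much switching the trade requires. We measure it against the *rank defect*

$$
\delta_i=\operatorname{rank}\bar B_i-\operatorname{rank}C_i\bar B_i=\dim\mathscr D_i,\qquad \mathscr D_i=\operatorname{Im}\bar B_i\cap\operatorname{Ker}C_i .
$$

For linear observers with sign terms, under the assumptions of Section II, the contributions are as follows.

- Node $i$ needs at least $\delta_i$ sign terms, whatever the observer order. Condition (2) is the case in which this bound is zero.
- These bounds are attained simultaneously if the plant is jointly strongly detectable, which is necessary, and its relative degree is at most the depth of the graph. Some inputs may be unknown to every node, and even the pooled data may violate (2). Under (3), the bounds are attained with order $n$ and exchange of estimates only.
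- An isolated node violating (2) needs at least one more term. One more suffices at relative degree two, however large the defect.

Section II states the problem. Section III studies sign terms placed along a path. Section IV proves the bounds and constructs the observers. Section V treats a platoon, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notation

We write $\operatorname{Sign}z=\{z/|z|\}$ for $z\ne0$ and $\operatorname{Sign}0=[-1,1]$, applied componentwise to vectors. The indicator of a condition is $\mathbb 1[\cdot]$, and $\partial=\frac{d}{dt}+1$. The letters $K$ and $c$ denote positive constants that may change from line to line. Differential relations hold almost everywhere. An absolutely continuous function has zero derivative almost everywhere on its zero set, a fact we use repeatedly.

### B. Graph Definitions

The communication graph is undirected, with adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. The set $\mathcal N_i$ consists of $i$ and its neighbors.

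The *depth* $\ell$ is the largest integer such that every link has an endpoint at which a simple path through $\ell$ nodes starts. For $N=1$ put $\ell=1$. For connected graphs:

- $\ell\ge\min\{N,3\}$;
- $\ell=N$ for rings and complete graphs;
- $\ell\ge\lceil k/2\rceil+1$ if the graph contains a simple path through $k\ge2$ nodes.

For the last claim, go from any node to that path and follow its longer side. This works for every node except possibly the midpoint of the path.

### C. Problem Statement

Let $\eta_i=\operatorname{col}(\xi_i,y_i)$, where the observer state $\xi_i$ has any finite dimension. We consider

$$
\dot\xi_i=\sum_{j\in\mathcal N_i}F_{ij}\eta_j+J_iu_i+G_iv_i,\qquad
v_i\in\operatorname{Sign}\Big(\sum_{j\in\mathcal N_i}H_{ij}\eta_j\Big),\qquad
\hat x_i=M_i\xi_i+Y_iy_i. \tag{4}
$$

Here $v_i\in\mathbb R^{q_i}$, so $q_i$ is the number of sign terms at node $i$. The observer of [1] has this form. Solutions are absolutely continuous, with measurable $v_i$. They exist for all $t\ge0$ and include the Filippov solutions.

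**Assumption 1.** The graph is connected.

**Assumption 2.** $B$ has full column rank. The admissible inputs are the measurable functions with $\|u(t)\|_\infty\le u_{\max}$, where $u_{\max}>0$ is known.

We call (4) a DUIO if $\hat x_i-x\to0$ for all nodes, initial states, admissible inputs and solutions. The problem is to minimize the $q_i$.

Let $C=\operatorname{col}(C_i)$, $S=\operatorname{col}(S_i)$ and $\delta_0=\dim\bigcap_i\mathscr D_i$. Let $\bar B_0$ collect the columns of $B$ whose inputs no node knows. Following Hautus [7], the plant is *jointly strongly detectable* if

$$
\begin{bmatrix}\lambda I-A&-\bar B_0\\ C&0\end{bmatrix}\ \text{has full column rank for }\operatorname{Re}\lambda\ge0. \tag{5}
$$

Under (5), $Z(s)=\operatorname{col}\big(C(sI-A)^{-1}B,\ S/s\big)$ has full column rank as a rational matrix. The *relative degree* $r$ is the least integer such that

$$
\|Z(s)w\|\ge c|s|^{-r}\|w\|\quad\text{for all }w\text{ and all large }|s|. \tag{6}
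$$

We have $r=1$ exactly when $\delta_0=0$. The conditions of [1], [4] and [5] all imply $\delta_0=0$.

## III. Sign Terms Along a Path

We show that $k$ nodes on a path, with one sign term each, can all obtain $\partial^{k-1}f$ from a signal $f$ available to the first. That *every* one of them obtains it is what makes the count in Section IV exact.

### A. One Stage

The first lemma says that if $v$ is close to the sign of $e$, then the next sign term is close, on average, to the sign of $g$. The function $\Phi$ in its proof adapts the strict Lyapunov function for the twisting algorithm [12].

**Lemma 1.** *For each $\beta\in(0,1)$ there are $K\ge1$ and a continuous $U:\mathbb R^3\to[0,\infty)$ with the following properties. First, $U(e,p,0)=0$ if and only if $e=p=0$. Second, suppose that $g$ is locally Lipschitz and*

$$
\partial e=g-p,\qquad \partial p=v-\beta v',\qquad |v|\le1,\quad v'\in\operatorname{Sign}p .
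$$

*Put $d=\operatorname{dist}(v,\operatorname{Sign}e)$ and $d'=\operatorname{dist}(v',\operatorname{Sign}g)$. Then $U(e,p,g)$ is locally Lipschitz in time, and*

$$
\dot U\le-d'-\mathbb 1[g=0,\ (e,p)\ne0]+K(d+|g|+|\dot g|). \tag{7}
$$

*Proof.* Let $\sigma$ be the point of $\operatorname{Sign}e$ nearest to $v$. Then $|v-\sigma|=d$ and $\frac d{dt}|e|=\sigma\dot e$.

*Small $|g|$.* With $V=|e|+p^2/2$, direct computation gives

$$
\dot V\le-V-\beta|p|+|g|+|p|d,\qquad
\tfrac d{dt}(ep)\ge(1-\beta)|e|-p^2-2|ep|-|gp|-|e|d .
$$

Since $|ep|\le V^{3/2}$, the function $\Phi=V^{3/2}-\frac\beta2ep$ lies between $\frac12V^{3/2}$ and $\frac32V^{3/2}$. Using $|p|\le\sqrt{2V}$, we get

$$
\dot\Phi\le-\tfrac\beta2(1-\beta)V+3\sqrt V|g|+3Vd .
$$

Hence, for some $c_1>0$, the function $\Theta=\Phi^{1/3}$ satisfies $\dot\Theta\le-2c_1+K|g|/\Theta+Kd$ wherever it is positive. For $\mu_1=K/c_1$ and $U'=\max\{\Theta-\mu_1|g|,0\}$, this gives

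$$
\dot U'\le-c_1\mathbb 1[\Theta>\mu_1|g|]+K(d+|\dot g|). \tag{8}
$$

*Large $|g|$.* For $g\ne0$ put $\varsigma=g/|g|$ and $E=|e|-\beta\varsigma e+\frac12(p-g)^2$. Then

$$
\dot E=-(|e|-\beta\varsigma e)-(p-g)^2-\beta(p-g)(v'-\varsigma)+(p-g)(v-\sigma-\partial g).
$$

Moreover, $(p-g)(v'-\varsigma)=(|p|-p\varsigma)+(|g|-gv')\ge|g|d'$. Thus, where $E>0$,

$$
\tfrac d{dt}\sqrt E\le-\frac{\beta|g|}{2\sqrt E}\,d'+d+|g|+|\dot g| .
$$

As $E\le2V+g^2$, there is $\mu_2$ such that $\Theta\le\mu_1|g|$ and $g\ne0$ imply $\sqrt E<\mu_2|g|$. Put $U''=\min\{\sqrt E,\mu_2|g|\}$, with $U''=0$ when $g=0$. If $U''=0$, then $g=0$ or $p=g$, so $d'=0$. Therefore

$$
\dot U''\le-\frac{\beta}{2\mu_2}\,d'\,\mathbb 1[\Theta\le\mu_1|g|]+K(d+|g|+|\dot g|). \tag{9}
$$

*Regularity.* On bounded time intervals, $|\dot\Phi|=O(V+\sqrt V|g|)$ and $|\dot E|=O(\sqrt E)$. So the continuous functions $U'$ and $U''$ have bounded derivatives on the open sets where they are positive. They are therefore locally Lipschitz, which justifies (8) and (9) on their zero sets.

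Since $d'\le2$, the function $U=3U'/c_1+2\mu_2U''/\beta$ satisfies (7). ∎

### B. The Chain

Consider $k$ stages, with $z_k:=\alpha_k$:

$$
\begin{aligned}
\partial\alpha_1&=\gamma_1v_1,& v_1&\in\operatorname{Sign}(f-z_1),\\
\partial\alpha_j&=\gamma_jv_j,& v_j&\in\operatorname{Sign}(\alpha_{j-1}-\alpha_j),&&2\le j\le k,\\
\partial z_j&=z_{j+1}+\chi_j(\alpha_j-\alpha_{j+1}),&&&&1\le j<k .
\end{aligned} \tag{10}
$$

Stage $j$ holds $\alpha_j$ and $z_j$, has one sign term, and communicates only with stages $j\pm1$.

**Lemma 2.** *Let $\gamma_1>\dots>\gamma_k>L>0$. There are gains $\chi_j>0$ with the following property. If, for all large $t$, $f^{(k-1)}$ is locally absolutely continuous and $|\partial^kf|\le L$, then every solution of (10) satisfies $\alpha_1=\dots=\alpha_k=\partial^{k-1}f$ after a finite time.*

*Proof.* Put $e_j=\partial^{j-1}f-z_j$ and $p_j=\alpha_j-\alpha_{j+1}$. For $j<k$,

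$$
\partial e_j=e_{j+1}-\chi_jp_j,\qquad \partial p_j=\gamma_jv_j-\gamma_{j+1}v_{j+1},
$$

while $\partial e_k=\partial^kf-\gamma_kv_k$. Let $d_j=\operatorname{dist}(v_j,\operatorname{Sign}e_j)$, so that $d_1=0$. Lemma 1 applies to

$$
(e,p,g)=\Big(\frac{e_j}{\chi_j\gamma_j},\ \frac{p_j}{\gamma_j},\ \frac{e_{j+1}}{\chi_j\gamma_j}\Big),\qquad\beta=\frac{\gamma_{j+1}}{\gamma_j},
$$

with $d=d_j$ and $d'=d_{j+1}$. Denote its function and constant by $U_j$ and $K_j$. Also,

$$
\tfrac d{dt}|e_k|\le-(\gamma_k-L)\mathbb 1[e_k\ne0]+\gamma_kd_k .
$$

Set $\lambda_{k-1}=\gamma_k$, $\lambda_{j-1}=K_j\lambda_j$ and $W=|e_k|+\sum_{j<k}\lambda_jU_j$. The $d_j$ then cancel in the bound for $\dot W$. The function $W$ vanishes exactly when all $e_j$ and $p_j$ vanish.

Suppose $W>0$. Either $e_k\ne0$, or the largest $j<k$ with $(e_j,p_j)\ne0$ has $e_{j+1}=0$. In both cases one of the indicators equals 1, so

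$$
\dot W\le-\mu+\sum_{j<k}\frac{\lambda_jK_j}{\chi_j\gamma_j}\big(|e_{j+1}|+|\dot e_{j+1}|\big),\qquad \mu=\min\{\gamma_k-L,\lambda_1,\dots,\lambda_{k-1}\}.
$$

The constants $\mu$, $\lambda_j$ and $K_j$ do not depend on the $\chi$'s.

The error equations are stable first-order filters in cascade, driven by bounded signals. Hence, for large $t$, the quantity $|e_{j+1}|+|\dot e_{j+1}|$ is below a constant depending only on $\gamma_1$ and $\chi_{j+1},\dots,\chi_{k-1}$. Choose $\chi_{k-1},\dots,\chi_1$, in this order, so large that the sum is eventually at most $\mu/2$. Then $W$ reaches zero in finite time and stays there. ∎

## IV. Distributed Unknown Input Observers with the Fewest Sign Terms

Stacking (1) and (4) gives a system of the form

$$
\dot X=\mathbf AX+\mathbf Bu+\mathbf Gv,\qquad v\in\operatorname{Sign}(\mathbf HX). \tag{11}
$$

### A. The Lower Bound

**Theorem 1.** *Under Assumption 2, every DUIO (4) satisfies $\mathscr D_i\subseteq\operatorname{Im}M_iG_i$, and hence $q_i\ge\delta_i$, at every node. Its existence also implies (5).*

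*Proof.* Suppose the inclusion fails. Then there are a row $h$ and a small vector $w$ with

$$
hM_iG_i=0,\qquad S_iw=0,\qquad C_iBw=0,\qquad hBw\ne0 .
$$

The error $\varepsilon=h(x-\hat x_i)=\mathbf EX$ has $\mathbf{EG}=0$ and $\mathbf{EB}w\ne0$.

Apply $u=w\cos\omega t$. Let $\pi$ be the characteristic polynomial of $\mathbf A$, of degree $\nu$. In the sense of distributions,

$$
\pi(\tfrac d{dt})\varepsilon=\pi_1(\tfrac d{dt})\cos\omega t+\pi_2(\tfrac d{dt})v,\qquad \deg\pi_1=\nu-1,\quad\deg\pi_2\le\nu-2 .
$$

Test this identity against $\varphi(t-T)e^{-\mathrm i\omega t}$, where $\varphi\in C_c^\infty(0,1)$ has integral 1. For large $\omega$, uniformly in $T$, the first term on the right has modulus at least $c\omega^{\nu-1}$. The second has modulus at most $K\omega^{\nu-2}$. The left side tends to zero as $T\to\infty$, a contradiction.

Now suppose (5) fails at $\lambda$, with kernel vector $(x_0,w)$. Then $x_0\ne0$, and we scale the vector to be small with $\operatorname{Re}x_0\ne0$. If $\operatorname{Re}\lambda=0$, the admissible trajectory $\operatorname{Re}(x_0e^{\lambda t})$ does not decay and produces zero data. This is incompatible with convergence.

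If $\operatorname{Re}\lambda>0$, let $x^k$ equal $\operatorname{Re}(x_0e^{\lambda(t-kT)})$ on $[0,kT]$ and be unforced afterwards. For large $T$, every $x=\sum_{k\ge1}\pm x^k$ is admissible, and

$$
\textstyle\sum_{l>k}\|x^l(kT)\|\le\frac12\|\operatorname{Re}x_0\| .
$$

The data on $[0,kT]$ depend only on the first $k-1$ signs. We can therefore construct an observer solution interval by interval, choosing the $k$th sign so that $\|x(kT)-\hat x_1(kT)\|\ge\frac12\|\operatorname{Re}x_0\|$. ∎

**Remark 1.** The proof of the inclusion uses only the boundedness of $v$. It therefore also bounds the dimension of any bounded nonlinear injection, such as a fixed-gain unit-vector term.

### B. Design Under the Geometric Condition

Let $W_i$ and $D_i$ be orthonormal bases of $\mathscr W_{g,i}^*$ and $\mathscr D_i$, and let $L_i$ be the output injection of [1]. Put

$$
Y_i=\bar B_i(C_i\bar B_i)^\dagger,\qquad \Pi_i=I-Y_iC_i,\qquad \zeta_i=\sum_ja_{ij}(\hat x_j-\hat x_i).
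$$

We combine the observer of [1] with the classical decoupling feedthrough used in [4]:

$$
\begin{aligned}
\dot\xi_i&\in\Pi_i(A\hat x_i+B_iu_i)+L_i(C_i\hat x_i-y_i)+\chi W_iW_i^\top\zeta_i+\gamma D_i\operatorname{Sign}(D_i^\top\zeta_i),\\
\hat x_i&=\xi_i+Y_iy_i .
\end{aligned} \tag{12}
$$

It has order $n$, exchanges only estimates, and has $q_i=\delta_i$.

**Proposition 1.** *Under Assumptions 1–2 and (3), the network (12) is a DUIO if $\gamma\ge u_{\max}\max_i\|D_i^\top\Pi_i\bar B_i\|_\infty$ and $\chi$ is large enough.*

*Proof.* The errors $e_i=x-\hat x_i$ satisfy $\zeta=(\mathcal L\otimes I)e$ and

$$
\dot e_i=(\Pi_iA+L_iC_i)e_i+\Pi_i\bar B_i\bar u_i-\chi W_iW_i^\top\zeta_i-\gamma D_iv_i,
$$

where $\operatorname{Im}\Pi_i\bar B_i=\mathscr D_i$. Let $P_i$ be the projection modulo $\mathscr W_{g,i}^*$. Since $P_i\Pi_i=P_i$, the vector $P_ie_i$ obeys the Hurwitz quotient dynamics and tends to zero.

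Write $P=\operatorname{diag}(P_i)$ and $W=\operatorname{diag}(W_i)$. If $Pe=0$ and $W^\top\zeta=0$, then $e^\top\zeta=0$. All $e_i$ are then equal, and they vanish by (3). Hence

$$
\|e\|^2\le K(\|W^\top\zeta\|^2+\|Pe\|^2).
$$

For $V=\frac12e^\top(\mathcal L\otimes I)e$, the choice of $\gamma$ gives $\dot V\le K\|e\|^2-\chi\|W^\top\zeta\|^2$. For large $\chi$ this yields $\dot V\le-cV+\chi\|Pe\|^2$. Thus $V\to0$, so $\zeta\to0$ and $e\to0$. ∎

### C. The General Design

We start from a linear network and append blocks that never feed back into earlier ones. Running differentiators on the residuals of a linear observer follows [9]. The bookkeeping of leading rows resembles Silverman's structure algorithm [13].

Let $\mathcal R$ be the ring of proper stable real rational functions, which is a principal ideal domain [14]. Put $\theta=1/(s+1)$ and $\mathscr F=\mathcal R^{1\times m}$. A row $T\in\mathscr F$ has *order* $k$ and *leading row* $w$ if $s^kT(s)\to w\ne0$ as $s\to\infty$.

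A signal $f$ *realizes* $T\in\theta\mathscr F$ if, along every solution, $f$ minus the response of $T$ to $u$ is eventually a decaying exponential polynomial. If $T$ has order $k$, then $f$ satisfies the hypothesis of Lemma 2, with $L$ depending only on $T$ and $u_{\max}$. Moreover, $\partial^{k-1}f$ realizes $\theta^{1-k}T$.

For the network built so far, let $\mathscr M_i$ be the set of rows that a linear function of $\eta_i$ can realize after further *linear* blocks are appended. By filtering, $\mathscr M_i$ is an $\mathcal R$-module, and

$$
\theta\mathscr M_j\subseteq\mathscr M_i\quad\text{for }j\in\mathcal N_i. \tag{13}
$$

Define the real subspace $\mathscr E_i=\{\lim_{s\to\infty}sT(s):T\in\mathscr M_i\}$ of $\mathbb R^{1\times m}$. Appending blocks can only enlarge $\mathscr M_i$ and $\mathscr E_i$.

**Lemma 3.** *Under Assumptions 1–2 and (5), there is a linear network, with a state $\tilde x_i$ at node $i$, such that:*

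1. *every entry of $x-\tilde x_i$ realizes a row of $\theta\mathscr F$;*
2. *$\mathscr E_i$ contains the rows of $S_i$ and $C_iB$, and so has codimension at most $\delta_i$;*
3. *$\theta^r\mathscr F\subseteq\sum_i\mathscr M_i$.*

*Proof.* The pair $(C,A)$ is detectable, so the undetectable subspaces of the pairs $(C_i,A)$ intersect trivially. Proposition 1, applied to the plant without inputs, gives a network of the type in [6]:

$$
\dot{\tilde x}_i=A\tilde x_i-L_i\rho_i+\chi W_iW_i^\top\sum_ja_{ij}(\tilde x_j-\tilde x_i),\qquad \rho_i=y_i-C_i\tilde x_i .
$$

Its error matrix is Hurwitz. For the actual plant each error is driven by $Bu$, which proves 1. The signals $\theta u_i$ and $\rho_i$ prove 2, because $B$ maps $\operatorname{Ker}S_i\cap\operatorname{Ker}C_iB$ bijectively onto $\mathscr D_i$.

Let $R(s)$ be the transfer matrix from $u$ to all the signals $\rho_i$, $\theta u_i$ and $\theta(\tilde x_j-\tilde x_i)$ with $j\in\mathcal N_i$. Its rows lie in $\sum_i\mathscr M_i$.

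Suppose $R(\lambda)w=0$ with $\operatorname{Re}\lambda\ge0$. By connectivity, the error responses to $we^{\lambda t}$ have a common amplitude $x_0$. It satisfies $Cx_0=0$ and $\lambda x_0=Ax_0+Bw$, with $Sw=0$. So $w=0$ by (5).

Next, $\tilde x$ is the output of a strictly proper system driven by $\rho$, and $y_i=\rho_i+C_i\tilde x_i$. Thus $Z=\Psi R$ with $\Psi$ proper, and $R$ also satisfies (6).

Consequently, each invariant factor of $R$ over $\mathcal R$ has no zero in $\operatorname{Re}s\ge0$ and has order at most $r$. It therefore divides $\theta^r$. The Smith form gives $\theta^rI=QR$ with $Q$ over $\mathcal R$, proving 3. ∎

**Lemma 4.** *Consider any extension of the network of Lemma 3 in which all $\mathscr E_i$ equal one space $\mathscr E$.*

1. *If $\mathscr E=\mathbb R^{1\times m}$, appending linear blocks yields a DUIO.*
2. *Otherwise there are $i$, $j\in\mathcal N_i$ and $T\in\mathscr M_i+\mathscr M_j$ of order at most $r$ whose leading row is outside $\mathscr E$.*

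*Proof.* Suppose a row has order $k\ge1$ and its leading row is in $\mathscr E$. Subtracting $\theta^{k-1}T'$, for a suitable $T'\in\mathscr M_i$, raises its order.

In case 1, repeating this gives $\theta\mathscr F\subseteq\mathscr M_i+\theta^k\mathscr F$ for every $k$. By (13) and Lemma 3, $\theta^{r+N-1}\mathscr F\subseteq\mathscr M_i$. Hence $\mathscr M_i=\theta\mathscr F$. Node $i$ can then realize the same rows as $x-\tilde x_i$, and adding these signals to $\tilde x_i$ gives a convergent estimate.

In case 2, suppose no such $T$ exists. The same subtraction gives $\mathscr M_j\subseteq\mathscr M_i+\theta^{r+1}\mathscr F$ whenever $j\in\mathcal N_i$. By connectivity and Lemma 3,

$$
\theta^r\mathscr F\subseteq\mathscr M_1+\theta^{r+1}\mathscr F .
$$

So every nonzero real row is the leading row of an element of $\mathscr M_1$ of order $r$. By supposition it lies in $\mathscr E$, a contradiction. ∎

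**Theorem 2.** *Let Assumptions 1–2 and (5) hold.*

1. *If $r\le\ell$, there is a DUIO (4) with $q_i=\delta_i$ at every node. Thus a DUIO with prescribed counts $q_1,\dots,q_N$ exists if and only if $q_i\ge\delta_i$ for all $i$.*
2. *If $r>\ell$, there is a DUIO (4) with $\sum_iq_i\le\sum_i\delta_i+(r-\ell)\delta_0$.*

*Proof.* Start from Lemma 3. Until every $\mathscr E_i$ is the whole space, perform one of the following two steps.

*Copying.* If the $\mathscr E_i$ are not all equal, there are neighbors $i,j$ and a row $w\in\mathscr E_j\setminus\mathscr E_i$. Node $j$ can produce a signal $f$ realizing a row of order one with leading row $w$. Node $i$ runs (10) with $k=1$. By Lemma 2, this single sign term adds $w$ to $\mathscr E_i$.

*Differentiating.* If the $\mathscr E_i$ are all equal, take $T\in\mathscr M_i+\mathscr M_j$ from Lemma 4, of order $k\le r$ and with leading row $w$. For $N\ge2$ we may take $i\ne j$, so a signal $f$ realizing $T$ is available at both ends of a link.

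If $k\le\ell$, place the stages of (10) along a simple path starting at one of these ends, one stage per node. By Lemma 2, every node on the path obtains a signal realizing $\theta^{1-k}T$. Each of them uses one sign term and adds the new row $w$ to its space. If $k>\ell$, use a path through $\ell$ nodes and place the remaining $k-\ell$ stages at its last node.

Apart from these remaining stages, every sign term at node $i$ lowers the codimension of $\mathscr E_i$. Initially that codimension is at most $\delta_i$. The procedure therefore terminates, with at most $\delta_i$ such terms at node $i$, and Lemma 4 completes the observer. Together with Theorem 1, this proves the first claim.

Each differentiating step enlarges $\sum_i\mathscr E_i$, whose initial codimension is at most $\delta_0$. Each adds at most $r-\ell$ remaining stages. This proves the second claim. ∎

**Remark 2.** This design exchanges auxiliary signals, and its order may exceed $n$. Inputs known to every node need not be bounded: adding their contribution to each $\dot{\tilde x}_i$ removes them from the error equations.

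### D. An Isolated Node

The depth hypothesis cannot simply be dropped. The construction in the next proof is modelled on the Lanchester friction damper, and its scaling argument is the standard one for homogeneous inclusions [15].

**Theorem 3.** *Let $N=1$, $\delta=\delta_1\ge1$, and let Assumption 2 hold. Every DUIO (4) has at least $\delta+1$ sign terms. If (5) holds and $r=2$, then $\delta+1$ suffice.*

*Proof.* Suppose a DUIO has $\delta$ sign terms. By Theorem 1, the columns of $M_1G_1$ form a basis of $\mathscr D_1$. Restrict the inputs to $u=\Gamma w$, where $S\Gamma=0$ and $B\Gamma=M_1G_1$. Put $\mathbf B'=\mathbf B\Gamma$ and $\varepsilon=(M_1G_1)^\dagger(x-\hat x_1)=\mathbf EX$. Then

$$
\mathbf{EB}'=I,\qquad\mathbf{EG}=-I,\qquad\mathbf{HB}'=0,
$$

and $\varepsilon\to0$ for every input $w$ of small enough amplitude.

*Step 1: the diagonal of $\mathbf{HG}$ vanishes.* With $\tilde X=X+\mathbf G\varepsilon$ and $\tilde{\mathbf A}=(I+\mathbf{GE})\mathbf A$, we have

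$$
\dot{\tilde X}=\tilde{\mathbf A}\tilde X+(\mathbf B'+\mathbf G)w+o(1),\qquad
\mathbf HX=\mathbf H\tilde X+o(1),\qquad
v=w+\mathbf{EA}\tilde X-\dot\varepsilon+o(1).
$$

Suppose $(\mathbf{HG})_{kk}\ne0$. Let $w_k$ be a small multiple of $\cos\omega t$, with the other components zero. For large $\omega$, the number $\mathrm i\omega$ is not an eigenvalue of $\tilde{\mathbf A}$, and the forced sinusoids in $(\mathbf H\tilde X)_k$ and $(w+\mathbf{EA}\tilde X)_k$ are nonzero.

Consider the windows $[T,T+1]$ with $T\in(2\pi/\omega)\mathbb N$ and $T\to\infty$. On them,

$$
(\mathbf HX)_k(T+\cdot)-\phi_T\to0\ \text{ uniformly},\qquad v_k(T+\cdot)-\psi_T\to0\ \text{ in distributions}.
$$

Here each of $\phi_T,\psi_T$ is a fixed nonzero sinusoid plus a free response of $\tilde{\mathbf A}$. They range over finite-dimensional affine spaces of analytic functions that contain no constant function.

In particular, $\|\phi_T\|$ is bounded away from zero, and a subsequence of $\phi_T/\|\phi_T\|$ has a nonzero limit. Along this subsequence, $v_k(T+\cdot)$ is eventually a fixed constant on some subinterval. Finite-dimensional affine spaces are closed, so some member of the second space is constant on that subinterval. By analyticity it is constant everywhere, a contradiction.

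*Step 2: volume growth.* Set $w_1=w_0\tanh(\varepsilon_1/\rho)$, with $w_0>0$ small and the other components of $w$ zero. Replace $\operatorname{Sign}$ by $\tanh(\cdot/\tau)$. By Step 1, the resulting smooth vector field has divergence

$$
\Delta(X)=\operatorname{tr}\mathbf A+(w_0/\rho)\tanh'(\varepsilon_1/\rho),
$$

which is independent of $\tau$.

The nonlinear terms are bounded. Hence the time-$T$ image of the unit ball has volume at most $Ke^{aT}$, with $K$ and $a$ independent of $\rho$ and $\tau$. By Liouville's formula, the integral of $\exp\int_0^T\Delta$ over the ball is at most $Ke^{aT}$. Multiply by $e^{-(a+1)T}$ and sum over $T\in\mathbb N$. Some initial state in the ball then satisfies

$$
\int_0^T\Delta(X(t))\,dt\le(a+1)T+K\quad\text{for all }T\in\mathbb N .
$$

As $\tau\to0$, a subsequence of these trajectories converges locally uniformly, and the corresponding $v$ converge weakly. The limit solves (11) for an admissible input and obeys the same inequality. Since $\varepsilon\to0$, we get $\operatorname{tr}\mathbf A+w_0/\rho\le a+1$. This is false for small $\rho$, which proves the lower bound.

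*Step 3: construction for $r=2$.* Choose rows $w^1,\dots,w^\delta$ spanning a complement of the row space of $\operatorname{col}(S,CB)$. Lemma 3 provides signals $f_k$ realizing $\theta^2w^k$. By Lemma 4, it suffices to produce all $\partial f_k$ exactly after a finite time.

Put $b_k=2^kb$, with $b>0$ so small that $2\sum_kb_k^2+b^2<2b$. Use

$$
\begin{aligned}
\partial z_k&=\alpha_k,\qquad\partial\alpha_k=\gamma(v_k-b_kv_0),&v_k&\in\operatorname{Sign}(f_k-z_k),\quad 1\le k\le\delta,\\
\partial\alpha_0&=\gamma b^2v_0,&v_0&\in\operatorname{Sign}\Big(\sum_kb_k\alpha_k-\alpha_0\Big).
\end{aligned}
$$

Define $e_k=(z_k-f_k)/\gamma$, $p_k=(\alpha_k-\partial f_k)/\gamma$ and $p_0=(\alpha_0-\sum_kb_k\partial f_k)/\gamma$. For large $t$,

$$
\partial e_k=p_k,\qquad\partial p_k=v_k-b_kv_0+O(1/\gamma),\qquad\partial p_0=b^2v_0+O(1/\gamma). \tag{14}
$$

Here $v_k\in-\operatorname{Sign}e_k$ and $v_0\in\operatorname{Sign}\zeta$, with $\zeta=\sum_kb_kp_k-p_0$.

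Call (14) *nominal* when $\partial$ is replaced by $\frac d{dt}$ and the $O(1/\gamma)$ terms are dropped. Along nominal solutions,

$$
V=\sum_k\big(|e_k|+p_k^2/2\big)+p_0^2/(2b^2)\quad\text{satisfies}\quad\dot V=-|\zeta| .
$$

Suppose $\zeta\equiv0$ on an interval. Almost everywhere on $\{e_k=0\}$ we have $\dot p_k=0$, and so $|v_k|\le b_k$. Then $\dot\zeta=0$ gives

$$
\Big|\sum_{k:\,e_k\ne0}b_kv_k\Big|\le2\sum_kb_k^2+b^2<2b .
$$

A nonempty signed sum of distinct $b_k$ has modulus at least $2b$. Hence all $e_k$ vanish on the interval, and so do all $p_k$ and $p_0$. Thus $V$ strictly decreases wherever it is positive.

By compactness of the solution set, there is $\kappa<1$ such that $V(0)\le1$ implies $V(1)\le\kappa$, even under sufficiently small additive perturbations of the nominal system. Rescale $(t,e,p)$ by $(\tau,\tau^2,\tau)$. The damping in (14) then becomes a perturbation of size $O(\tau)$. So there is $\tau_0>0$ such that, for all large $\gamma$ and all $\tau\le\tau_0$,

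$$
V(t)\le\tau^2\ \Longrightarrow\ V(t+\tau)\le\kappa\tau^2 .
$$

Iterating shows that a solution entering $\{V\le\tau_0^2\}$ reaches zero in finite time and stays there. Finally, (14) gives $\dot V\le-V+K\sqrt V/\gamma$, so for large $\gamma$ every solution enters that set. Thus $\alpha_k=\partial f_k$ after a finite time. ∎

Theorems 1–3 determine the minimum on every connected graph when $r\le2$, and on every connected graph with at least three nodes when $r=3$.

## V. Case Study

Consider the platoon of [1], with $N$ vehicles communicating along a line. The position $p_i$ of vehicle $i$ obeys $\tau\dddot p_i+\ddot p_i=u_i$, where $\tau>0$. Each vehicle knows its own input, position and velocity.

The subspace $\mathscr W_{g,i}^*$ consists of the states of the other vehicles, so the design of [1] uses $3(N-1)$ sign terms per vehicle. Since $C_iB=0$, the defect is $\delta_i=N-1$. Observer (12) switches only on the disagreements about the other vehicles' accelerations, with the same order and the same messages as [1]. For four vehicles it uses 12 sign terms in place of 36. By Theorem 1, no observer (4) uses 11.

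Now add a lead vehicle 0 that has a bounded input and does not communicate. Let vehicle 1 also measure the gap $p_0-p_1$. The channel of $u_0$ lies in every $\mathscr D_i$, so (3) fails, and so does the rank condition for the pooled data.

The pooled measurements and their derivatives determine the state, so (5) holds. Here $r=3$ and $\delta_i=N$. For $N\ge3$, Theorem 2 shows that the minimum is exactly $N$ sign terms per vehicle. Three of the followers recover the leader's acceleration through the chain (10). The lead vehicle therefore costs each follower one sign term, the same as a communicating vehicle does.

## VI. Conclusions

For observers built from linear dynamics and sign functions, the defect in the local rank condition is a lower bound on the number of sign terms at each node. For jointly strongly detectable plants satisfying Assumption 2, it is the exact number when the graph is connected and its depth is at least the relative degree. An isolated node with positive defect needs more.

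The exact number for $r>\ell$ remains open, except for $N=1$ and $r=2$. The results assume noise-free measurements and instantaneous links. It is also open whether the bound of Theorem 2 can always be attained by exchanging estimates alone.
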